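# The order needed for moment matching of bilinear systems on finite nice selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $O(\log^3 M)$, how many states a single-output bilinear system with a fixed number of inputs needs in order to match arbitrary Fliess coefficients on a given finite nice selection of $M$ words. The answer is $\sqrt M+\pi$, where $\pi$ is a combinatorial quantity that measures the multivariable linear systems embedded in the selection. The lower bound holds for almost all values of the coefficients. Thus the $M$ states used by one-sided projection can be replaced by about $\sqrt M$ states unless the selection is highly periodic. A model of at most twice the worst-case optimal order is obtained by solving linear equations, and it can be made exponentially stable for all inputs below a prescribed bound.

## 1. Introduction

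Moment matching replaces a large system by a small one that shares some of its series coefficients. For bilinear systems, Petreczky, Wisniewski and Leth [15] let the user choose these coefficients through a *nice selection*, that is, a prefix-closed or suffix-closed set of words. Their projection generically spends one state on each selected word. However, a bilinear system of order $n$ has a number of parameters quadratic in $n$. It is therefore natural to ask how many states a given selection really requires.

**Problem Formulation**

Consider bilinear systems
$$\dot x=A_0x+\sum_{i=1}^m \mathbf u_iA_ix,\qquad x(0)=x_0,\qquad y=Cx, \tag{1}$$
with $m\ge1$ inputs and one output. Their Fliess coefficients are indexed by words over $Q=\{0,\dots,m\}$. For a finite set of words $\gamma$, let $r(\gamma)$ be the least $n$ such that the coefficients of every such system can be matched on $\gamma$ by a system of order $n$.

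Counting parameters shows that $r(\gamma)$ is at least of order $\sqrt{|\gamma|}$. There is a second obstruction. Fix a word $z$ and two sets of words $U,V$. The coefficients of the words $uz^kv$, with $u\in U$ and $v\in V$, are Markov parameters of a *linear* system with $|U|$ inputs and $|V|$ outputs. Such a system has only $n(|U|+|V|)$ degrees of freedom, so $r(\gamma)$ is at least
$$\pi(\gamma)=\max_{U,z,V}\frac{|\gamma\cap Uz^*V|}{|U|+|V|}.$$
We prove that, up to logarithms, there is no third obstruction. More precisely:

- **(i)** For fixed $m$ and every finite nice selection with at least two words, $r(\gamma)$ equals $\sqrt{|\gamma|}+\pi(\gamma)$ up to a factor $O(\log^3|\gamma|)$. For arbitrary finite sets of words the same holds, with the word length also entering the logarithm (Theorem 1).
- **(ii)** A matching system of order at most $2r(\gamma)$ can be computed by linear algebra. It can be chosen exponentially stable for all inputs below a given bound (Theorem 2).
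- **(iii)** The same orders, up to a factor two, govern the exact reproduction of sampled outputs along finitely many switching inputs (Corollary 1).

Statement (i) is the main result. Statements (ii) and (iii) are short arguments whose strength comes from (i).

**Prior work**

Minimal partial realization of linear systems is classical [16]. Its bilinear and switched counterparts are based on Hankel matrices [9, 11, 14] and treat all words up to a given length. Krylov and interpolation methods for bilinear systems are developed in [1, 4, 8], among others. Two-sided projection matches all words of length at most $2N$ using subspaces indexed by words of length at most $N$, under a rank condition [2, Theorem 4]. This gives square-root order for that particular selection. For general finite nice selections, the order guaranteed in [15], following [2], is $|\gamma|$.

Finding the minimal order for *given* finite data is as hard as the existential theory of the underlying field [12]. We study instead the worst-case and generic orders as functions of $\gamma$. The linear independence of words evaluated at generic matrices [13] is a related but different question. We know of no earlier estimate of $r(\gamma)$ that is sharp up to logarithms for every selection.

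Several tools are borrowed. The map $\partial$ in Lemma 4 is a version of Fox's derivative [10]. Lemma 2 follows the Cayley–Bacharach principle that dependent points in the plane concentrate on a curve of low degree [6]. The same combination of that principle with a count of zeros is used in [5] for grids of roots of unity; our grid needs a different count. The factor two in Theorem 2 parallels the comparison of maximal and generic ranks in [3].

**Contents of the paper**

Section 2 fixes notation. Section 3 states the main theorem and proves its lower bound, and Section 4 proves its upper bound. Section 5 gives the reduction algorithm. Section 6 contains examples.

## 2. Preliminaries

### 2.1 Notation

We write $Q^*$ for the set of words over $Q$, $\epsilon$ for the empty word, $|w|$ for the length of $w$, and $z^*=\{z^k\mid k\ge0\}$. For $w=q_1\cdots q_k$ we put $A_w=A_{q_k}\cdots A_{q_1}$, and $A_\epsilon$ is the identity. Standard basis vectors are denoted by $e_i$, and $\|\cdot\|$ is the Euclidean or induced norm.

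A word has *period* $g$ if any two of its letters at distance $g$ agree. A nonempty word is *primitive* if it is not a power of a shorter word; its cyclic shifts are then distinct and primitive. We use the theorem of Fine and Wilf [7]: a word of length at least $g+g'$ with periods $g$ and $g'$ has period $\gcd(g,g')$.

### 2.2 Partial realization of bilinear systems

The Fliess coefficient of (1) at $w$ is $CA_wx_0$. Let $\gamma\subset Q^*$ be finite and nonempty. As in [15], the system is a *$\gamma$-partial realization* of $c\in\mathbb R^\gamma$ if $CA_wx_0=c(w)$ for all $w\in\gamma$. Every $c$ has one, with a state for each prefix of a word of $\gamma$. Hence all vectors $c\in\mathbb R^\gamma$ occur as data of bilinear systems.

For systems $\theta=(\{A_q\}_{q\in Q},C,x_0)$ of order $n$, define the polynomial map
$$\Psi_n:\mathbb R^{(m+1)n^2+2n}\to\mathbb R^\gamma,\qquad \Psi_n(\theta)=(CA_wx_0)_{w\in\gamma}.$$

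## 3. The order of a nice selection

**Definition 1 (Worst-case and generic order).** The *order* $r(\gamma)$ is the least $n$ for which $\Psi_n$ is onto. The *generic order* $r_0(\gamma)$ is the least $n$ for which the differential $\Psi_n'(\theta)$ is onto at some $\theta$.

By Sard's theorem, the image of $\Psi_n$ has measure zero when $n<r_0(\gamma)$. Thus almost all data need at least $r_0(\gamma)$ states, and $r_0(\gamma)\le r(\gamma)$.

**Definition 2 (Linear density).** The *linear density* $\pi(\gamma)$ is the maximum of $|\gamma\cap Uz^*V|/(|U|+|V|)$ over $z\in Q^*$ and nonempty finite sets $U,V\subset Q^*$.

**Theorem 1 (Order of moment matching).** *There is an absolute constant $K_0$ with the following property. Let $\gamma\subset Q^*$ consist of $M\ge1$ words of length at most $L$, and put $\lambda=\log_2(2M(L+1))$. Then*

*(A)* $\quad r(\gamma)\ge r_0(\gamma)\ge\max\big\{\sqrt{M/(m+3)},\ \pi(\gamma)\big\}$,

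*(B)* $\quad r(\gamma)\le K_0\sqrt{m+1}\,\big(\sqrt M+\pi(\gamma)\big)\lambda^3$.

A nice selection has $L<M$ when $L$ is the length of its longest word, so that $\lambda\le1+2\log_2M$. The theorem says that once a model has a logarithmic margin of parameters, both in total and for each embedded linear system, it can match all the selected coefficients simultaneously.

*Proof of part (A).* Suppose that $\Psi_n'(\theta)$ is onto. Then $M\le(m+1)n^2+2n\le(m+3)n^2$.

Fix $U,z,V$, and choose one factorization $uz^kv$ of each word of $\gamma\cap Uz^*V$. The corresponding coordinates of $\Psi_n$ factor through the map
$$\Theta:\big(F,(b_u)_{u\in U},(c_v)_{v\in V}\big)\mapsto(c_vF^kb_u),$$
by setting $F=A_z$, $b_u=A_ux_0$ and $c_v=CA_v$. The map $\Theta$ is invariant under changes of basis. Its differential therefore annihilates $(XF-FX,(Xb_u),(-c_vX))$ for all $X\in\mathbb R^{n\times n}$.

If some pair $(F,b_u)$ is controllable, this vector vanishes only for $X=0$. Hence $\operatorname{rank}\Theta'\le n(|U|+|V|)$ on a dense set, and so everywhere. It follows that $|\gamma\cap Uz^*V|\le n(|U|+|V|)$. ∎

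## 4. Proof of the upper bound

The basic operation removes a prefix from each word at a small cost in states. If the removed prefix is rare, the word is disposed of by polynomial interpolation in the plane. If it is frequent, the prefix becomes a new input label. We apply this operation alternately from the left and from the right, and show that only periodic families of words can delay the process.

### 4.1 Interpolation in the plane

Let $\xi$ be an indeterminate, let $\mathbb K=\mathbb R(\xi)$, and let $\mathcal T\subset\mathbb K$ be the set of polynomials in $\xi$ with coefficients in $\{0,1\}$. For an integer $h\ge1$, call a finite set $X\subset\mathbb R\times\mathcal T$ *$h$-sparse* if each line $s=\text{const}$ and each line $t=\text{const}$ contains at most $h$ of its points.

**Lemma 1.** *A nonzero $F\in\mathbb K[s,t]$ of total degree $e$ has at most $eh+3e^2$ zeros in an $h$-sparse set $X$.*

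*Proof.* Factors $s-\sigma$ and $t-\eta$, with $\sigma\in\mathbb R$ and $\eta\in\mathcal T$, account for at most $eh$ zeros. Remove them and clear denominators. It suffices to bound by $3e^2$ the number of zeros of a polynomial $F\in\mathbb R[\xi,s,t]$ without such factors and of degree at most $e$ in $(s,t)$. Then $F^\sigma=F(\sigma,\cdot)$ is nonzero for each real $\sigma$.

Extend the $\xi$-adic valuation of $\mathbb R(s)(\xi)$ to an algebraic closure $\Omega$. We regard $F$ and $F^\sigma$ as polynomials in $t$ and count their roots in $\Omega$ with multiplicity. For a binary word $a=a_0\cdots a_{k-1}$, put
$$\eta_a=\sum_{i<k}a_i\xi^i,\qquad \mathbb D_a=\{t\in\Omega\mid \operatorname{val}(t-\eta_a)\ge k\}.$$
The discs $\mathbb D_{a0}$ and $\mathbb D_{a1}$ are disjoint subsets of $\mathbb D_a$.

Let $F_a\in\mathbb R[s,\tau]$ be the coefficient of the lowest power of $\xi$ in $F(s,\eta_a+\xi^k\tau)$. The number of roots of $F$ in $\mathbb D_a$ is $\deg_\tau F_a$. Indeed, after this substitution, a linear factor of $F$ has a normalized reduction of degree one if its root lies in $\mathbb D_a$, and of degree zero otherwise. The same rule applies to $F^\sigma$.

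Consequently, $F^\sigma$ and $F$ have equally many roots in $\mathbb D_a$ unless $\sigma$ is a zero of the leading $\tau$-coefficient of $F_a$. This excludes at most $e$ values of $\sigma$. Likewise, $\deg F^\sigma=\deg_tF$ for all but at most $e$ values.

No element of $\mathcal T$ is a root of $F$. We can therefore choose $k$ so large that, for each $(\sigma,\eta)\in X$, the disc $\mathbb D_a\ni\eta$ with $|a|=k$ contains no root of $F$. Partition $\Omega$ into the cells
$$\Omega\setminus\mathbb D_\epsilon,\qquad \mathbb D_a\setminus(\mathbb D_{a0}\cup\mathbb D_{a1})\quad(|a|<k),\qquad \mathbb D_a\quad(|a|=k).$$
Let $\mu(W)$ be the number of roots of $F$ in the cell $W$. Call $\sigma$ *exceptional for $W$* if $F^\sigma$ does not have exactly $\mu(W)$ roots in $W$. Each cell has at most $3e$ exceptional values.

A cell with $\mu(W)>0$ contains no second coordinate of a point of $X$. Also, $F^\sigma$ has at most $\sum_W\mu(W)$ roots in all. Hence
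$$|\{\eta\mid(\sigma,\eta)\in X,\ F^\sigma(\eta)=0\}|\le\sum_{W:\ \sigma\text{ exceptional for }W}\mu(W).$$
Summing over $\sigma$ gives at most $3e\sum_W\mu(W)\le3e^2$. ∎

**Lemma 2.** *If $X$ is $h$-sparse and $|X|\le h^2$, then every function $X\to\mathbb K$ is the restriction of a polynomial of total degree at most $14h$.*

*Proof.* Put $d=14h$ and suppose the claim fails. Choose a minimal $Y\subseteq X$ whose evaluation functionals are dependent on polynomials of degree at most $d$. Then $\sum_{y\in Y}\kappa_yG(y)=0$ for all such polynomials $G$, with every $\kappa_y\ne0$.

Let $H(k)$ be the dimension of the space of restrictions to $Y$ of polynomials of degree at most $k$, and put $g(k)=H(k)-H(k-1)$. By minimality, $H(d)=|Y|-1$. Moreover $H(d+1)=|Y|$. Otherwise the restrictions of degree at most $d$ would be closed under multiplication by $s$ and $t$, and would comprise all functions on $Y$.

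Let $e\ge1$ be the least degree of a nonzero polynomial vanishing on $Y$. Then $e(e+1)/2=H(e-1)\le h^2$, so $e\le3h/2$.

The degree-$k$ homogeneous parts of the polynomials of degree at most $k$ that vanish on $Y$ form a space $W_k$ of dimension $k+1-g(k)$. For $k\ge e$ this space is nonzero. Then $sW_k\ne tW_k$, so $W_{k+1}\supseteq sW_k+tW_k$ has larger dimension than $W_k$. Thus $g$ is nonincreasing for $k\ge e$.

The form $\sum_y\kappa_y\phi(y)\psi(y)$ on $\mathbb K^Y$ is nondegenerate. Under it, restrictions of degree at most $e-1$ are orthogonal to restrictions of degree at most $d-e+1$. Therefore
$$\frac{e(e+1)}2\le|Y|-H(d-e+1)=\sum_{k=d-e+2}^{d+1}g(k)\le e\,g(d-e+2).$$
Hence $g(k)>e/2$ for $e\le k\le d-e+2$, and
$$|Y|>\frac e2(d-2e)=7eh-e^2\ge eh+3e^2.$$
This contradicts Lemma 1. ∎

### 4.2 Cutting words

We need systems with several initial states and outputs. Let $I$ and $J$ be finite sets of *labels*, disjoint from each other and from $Q$. The elements of $IQ^*$, $Q^*J$ and $IQ^*J$ are called *left*, *right* and *labelled* words, respectively. Lengths count only letters from $Q$.

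For a finite $S\subset IQ^*J$, let $N_S(v)$ be the number of elements of $S$ that end in the right word $v$. Define $\pi(S)$ as in Definition 2, with $U$ a set of left words and $V$ a set of right words. This quantity is monotone in $S$ and subadditive under unions.

Let $E$ be a finite-dimensional real vector space. A *word polynomial over $E$* is a finite sum $\sum_v\rho_v\otimes v$ over right words, with $\rho_v\in E$. If it is nonzero, its *lowest part* is the sum of its nonzero terms of least length. A *series of order at most $n$* is a linear functional on word polynomials of the form
$$c(\rho\otimes wj)=C_jA_wB\rho,$$
where $B:E\to\mathbb R^n$ is linear, $A_q\in\mathbb R^{n\times n}$ and $C_j\in\mathbb R^{1\times n}$. The order of a sum of series is at most the sum of their orders.

**Definition 3 (Linear order).** Let $\mathcal K$ be a finite-dimensional space of word polynomials. A linear space of series *separates* $\mathcal K$ if its members have no common nonzero zero in $\mathcal K$. Let $\nu(\mathcal K)$ be the least $n$ such that some linear space of series, each of order at most $n$, separates $\mathcal K$.

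Taking $E=\mathbb R^I$, we identify $iv$ with $e_i\otimes v$ and put $\nu(S)=\nu(\operatorname{span}S)$. A separating space of series takes all possible values on $S$. Hence
$$r(\gamma)\le\nu(i\gamma j). \tag{2}$$
Reversing all words and exchanging $I$ with $J$ preserves $\pi(S)$. By transposition it also preserves $\nu(S)$.

**Lemma 3.**

*(a) Suppose a linear space of series of order at most $n$ has common kernel $\mathcal K_0$ in $\mathcal K$. Then $\nu(\mathcal K)\le n+\nu(\mathcal K_0)$.*

*(b) If $\phi:E\to E/Z$ is a quotient map, applied to coefficients, then $\nu(\mathcal K)\le\nu(\mathcal K\cap\ker\phi)+\nu(\phi\mathcal K)$. The first term may be computed over $Z$.*

*(c) If $\mathcal K_1$ contains the lowest part of every nonzero element of $\mathcal K$, then $\nu(\mathcal K)\le\nu(\mathcal K_1)$.*

*Proof.* For (a), add a space that separates $\mathcal K_0$ to the given space. For (b), apply (a) to the series $c\circ\phi$, where $c$ runs over a space separating $\phi\mathcal K$. Series over $Z$ extend to $E$ through a fixed projection.

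For (c), choose a basis $R_1,\dots,R_k$ of $\mathcal K$ adapted to the filtration by least length. Its lowest parts $\underline R_a$, of lengths $g_a$, are linearly independent. A space separating $\mathcal K_1$ therefore contains series $c_1,\dots,c_k$ such that $[c_b(\underline R_a)]$ is invertible.

Replacing every $A_q$ by $\delta A_q$ defines a linear operation $c\mapsto c^\delta$ that does not increase orders. As $\delta\to0$, we have $\delta^{-g_a}c_b^\delta(R_a)\to c_b(\underline R_a)$. So for small $\delta>0$ the span of the $c_b^\delta$ separates $\mathcal K$. ∎

**Lemma 4 (Cutting from the left).** *Let $h\ge1$ be an integer and let $S\subset IQ^*J$ satisfy $|S|\le h^2$. There exist a set of new labels $I'$, left words $u_p\in IQ^*$ for $p\in I'$, and sets $S^\circ,S^+\subset I'Q^*J$ such that:*

*(a) $\nu(S)\le\nu(S^\circ\cup S^+)+51h$.*

*(b) The map $pv\mapsto u_pv$ is an injection from $S^\circ$ into $S$, and $N_S(v)>h$ for all $pv\in S^\circ\cup S^+$.*

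*(c) $|S^+|\le2(m+1)|S|^2/h^2$.*

*(d) $\pi(S^\circ)\le\pi(S)$ and $\pi(S^+)\le2|S|/h$.*

Thus $S^\circ$ consists of shortened words of $S$, while $S^+$ is a small set of extra words created by the operation.

*Proof.* Put $n=17h$, and let $\tau(u)\in I\cup Q$ be the last symbol of a left word $u$.

**Step 1: the cuts.** For each right word $v$, choose $q(v)\in Q$ maximizing $N_S(qv)$, and put
$$U(v)=\{u\mid uv\in S,\ \tau(u)\ne q(v)\}.$$
Then $|U(v)|=N_S(v)-\max_qN_S(qv)$. Define
$$V_0=\{v\mid|U(v)|>h\},\qquad V_1=\{v\notin V_0\mid N_S(v)>n\},$$
$$\Gamma=\{(u,v)\mid v\in V_1,\ u\in U(v)\}.$$
If $(u,v)\in\Gamma$, any longer right word that is a suffix of $uv$ ends at most $|U(v)|\le h$ elements of $S$. Thus $v$ is determined by $uv$, and $(u,v)\mapsto uv$ is injective on $\Gamma$.

Let $P$ be the set of left words that occur in more than $h$ pairs of $\Gamma$. We claim that
$$|P|\le|S|/h\le h,\qquad |V_0|\le2|S|/h\le2h. \tag{3}$$
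The first bound follows from $|\Gamma|\le|S|$. For the second, let $f(v)$ count the elements of $V_0$ that end in $v$. We show by downward induction on $|v|$ that $f(v)\le2N_S(v)/h-1$ whenever $f(v)>0$. Let $k$ be the number of letters $q$ with $f(qv)>0$.

- If $k=0$, then $v\in V_0$, so $f(v)=1$ and $N_S(v)>h$.
- If $k\ge2$, or if $k=1$ and $v\notin V_0$, add the bounds for these $k$ words $qv$.
- If $k=1$ and $v\in V_0$, use the bound for $qv$ together with $N_S(qv)<N_S(v)-h$.

Summing over $v\in J$ proves (3).

**Step 2: a Vandermonde system.** Give the symbols of $I\cup Q$ distinct nonzero digits in a large base, and let $s_u$ be the integer with expansion $u$. Put
$$x_u=(1,s_u,\dots,s_u^{n-1})^T.$$
Any $n$ of these vectors are linearly independent. Since $s_{uq}$ is an invertible affine function of $s_u$, there are invertible matrices $F_q$ with $x_{uq}=F_qx_u$.

Write $R(uv)$ for the coefficients of $R\in\operatorname{span}S$. The series $uj\mapsto C_jx_u$, with arbitrary rows $C_j$, have common kernel
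$$\mathcal K_0=\Big\{R\in\operatorname{span}S\ \Big|\ \sum_uR(uj)x_u=0\text{ for all }j\in J\Big\}.$$
By Lemma 3(a), $\nu(S)\le n+\nu(\mathcal K_0)$.

Let $E=\mathbb R^{I\cup Q}\otimes\mathbb R^n$, and define
$$\partial R=\sum_v\rho_v\otimes v,\qquad \rho_v=\sum_uR(uv)\,e_{\tau(u)}\otimes x_u.$$
The map $\partial$ is injective, because for $i\in I$ the $e_i$-component of $\rho_v$ is $R(iv)x_i$.

If a series $c$ over $E$ has matrices $(A_q,B,C_j)$ of order $n'$, then $c\circ\partial$ has order at most $n+n'$. Indeed, its value at $uj$ is $C_jx'_u$, where the pair $(x_u,x'_u)$ evolves linearly by
$$x'_i=B(e_i\otimes x_i),\qquad x'_{uq}=A_qx'_u+B(e_q\otimes F_qx_u).$$
Consequently
$$\nu(S)\le2n+\nu(\partial\mathcal K_0). \tag{4}$$

**Step 3: lowest parts.** Let $0\ne R\in\mathcal K_0$, and let $v$ occur in the lowest part of $\partial R$. Then
$$\sum_uR(uv)x_u=0. \tag{5}$$
For $v\in J$ this is the definition of $\mathcal K_0$. For $v=qv'$ we have $\rho_{v'}=0$, and the $e_q$-component of $\rho_{v'}$ is $F_q$ times the left side of (5).

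If $N_S(v)\le n$, then (5) forces $R(uv)=0$ for all $u$, contrary to $\rho_v\ne0$. Thus $v\in V_0\cup V_1$. For $q\in Q\setminus\{\tau(u)\}$, put
$$\ell_{u,q}=(e_{\tau(u)}-e_q)\otimes x_u.$$
Subtracting the tensor product of $e_{q(v)}$ with (5) from $\rho_v$ gives $\rho_v=\sum_{u\in U(v)}R(uv)\ell_{u,q(v)}$. By Lemma 3(c), $\nu(\partial\mathcal K_0)\le\nu(\mathcal K_1)$, where
$$\mathcal K_1=\operatorname{span}\{\ell_{u,q(v)}\otimes v\mid(u,v)\in\Gamma\}+\sum_{v\in V_0}E\otimes v.$$

**Step 4: frequent prefixes.** Let $I'=\{(u,q)\mid u\in P,\ q\in Q\setminus\{\tau(u)\}\}$, and put $u_p=u$ for $p=(u,q)$. Define
$$S^\circ=\{pv\mid (u,v)\in\Gamma,\ u\in P,\ p=(u,q(v))\},\qquad S^+=I'V_0.$$
When $u$ ranges over at most $n$ left words, the vectors $\ell_{u,q}$ are linearly independent. In particular, the $\ell_p$ with $p\in I'$ form a basis of a subspace $Z\subseteq E$, which we identify with $\mathbb R^{I'}$.

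Let $\phi:E\to E/Z$ be the quotient map. For $v\in V_1$ we have $|U(v)\cup P|\le2h\le n$. The same independence therefore gives
$$\mathcal K_1\cap\ker\phi=\operatorname{span}(S^\circ\cup S^+). \tag{6}$$

**Step 5: rare prefixes.** We show that $\nu(\phi\mathcal K_1)\le n$. Number the symbols of $Q\cup J$ by a bijection $\iota$ onto $\{0,\dots,b-1\}$, and define
$$t_j=\xi^{\iota(j)},\qquad t_{qv}=\xi^{\iota(q)}+\xi^bt_v.$$
The $t_v$ are distinct elements of $\mathcal T$. Let $\Gamma'=\{(u,v)\in\Gamma\mid u\notin P\}$. The points $(s_u,t_v)$ with $(u,v)\in\Gamma'$ form an $h$-sparse set of size at most $h^2$.

By Lemma 2, their evaluation matrix in degree $14h$ has a minor of size $|\Gamma'|$ that is a nonzero polynomial in $\xi$. From now on, fix a real value of $\xi$ at which this minor is nonzero and the $t_v$, $v\in V_0\cup V_1$, remain distinct.

Let $\mathcal W$ be the linear space of series
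$$\rho\otimes v\mapsto\sum_{k<n}\psi_k(\rho)t_v^k,\qquad \psi_k\in(E/Z)^*.$$
Each has order at most $n$. Its state is a polynomial in $t$ of degree less than $n$, initially $\sum_k\psi_k(\rho)t^k$. The letter $q$ substitutes $\xi^{\iota(q)}+\xi^bt$ for $t$, and the output $j$ evaluates at $t_j$.

Fix $(\hat u,\hat v)\in\Gamma'$. Take a real polynomial of degree at most $14h$ that equals one at $(s_{\hat u},t_{\hat v})$ and vanishes at the other points indexed by $\Gamma'$. Multiply it by
$$\prod_{u\in P}(s-s_u)\prod_{v\in V_0}(t-t_v).$$
By (3), the product $\sum_kg_k(s)t^k$ has degree less than $n$ in each variable. Identify $g_k$ with its row of coefficients, so that $g_kx_u=g_k(s_u)$, and put
$$\psi_k\Big(\sum_\tau e_\tau\otimes z_\tau\Big)=g_kz_{\tau(\hat u)}.$$
These functionals vanish on $Z$. The resulting series vanishes on $E\otimes v$ for $v\in V_0$. Among the generators indexed by $\Gamma'$, it is nonzero exactly on the one indexed by $(\hat u,\hat v)$.

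Hence an element of $\phi\mathcal K_1$ annihilated by $\mathcal W$ is supported on $V_0$. Lagrange interpolation at the fewer than $n$ points $t_v$, $v\in V_0$, shows that it is zero. Thus $\nu(\phi\mathcal K_1)\le n$.

**Conclusion.** Steps 3 and 5, together with (4), (6) and Lemma 3(b), give (a), since $3n=51h$. Statements (b) and (c) follow from Step 1.

For (d), the injection in (b) maps $S^\circ\cap Uz^*V$ into $S\cap\tilde Uz^*V$. Here $\tilde U$ arises from $U$ by replacing each label $p$ by $u_p$, so $|\tilde U|\le|U|$. Finally, each label begins only $|V_0|$ words of $S^+$, so $|S^+\cap Uz^*V|\le|U||V_0|$. ∎

### 4.3 Iterating the cuts

The next lemma is where the linear density enters.

**Lemma 5.** *Let $T$ be a set of labelled words of length at most $L$. Let $\mathcal A$ and $\mathcal B$ be sets of at most $k$ left words and at most $k$ right words, respectively. Suppose that for each $iyj\in T$, the word $iy$ is a prefix of an element of $\mathcal A$ and $yj$ is a suffix of an element of $\mathcal B$. Then*
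$$|T|\le\big(2+\log_{3/2}(L+1)\big)\big(k^2+2k\,\pi(T)\big).$$

*Proof.* Assign such a pair $(a,b)\in\mathcal A\times\mathcal B$ to each element of $T$. An element is determined by its pair and its length, so at most $k^2$ elements have length zero. The lengths $1,\dots,L$ are covered by at most $1+\log_{3/2}(L+1)$ intervals $[l,3l/2]$ with $l$ a positive integer. Consider only the elements whose lengths lie in one such interval.

At most $k^2$ of them are alone in their pair. Suppose that $iyj$ and $iy'j$ share a pair and $|y|<|y'|$. Then $y$ is both a prefix and a suffix of $y'$, so $y'$ has period $|y'|-|y|\le l/2$. Both $y$ and $y'$ are therefore factors of $zzz\cdots$ for a primitive $z$ with $|z|\le l/2$.

Fix one representative $z$ in each class of primitive words under cyclic shifts. By the Fine–Wilf theorem, a word of length $l$ is a factor of $zzz\cdots$ for at most one representative with $|z|\le l/2$. By primitivity, its position is unique modulo $|z|$.

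For an element that is not alone in its pair, write $y=xz^gx'$, with $x$ a proper suffix and $x'$ a proper prefix of $z$. The first $l$ letters of $y$ depend only on $a$, and they determine $z$ and $x$. The last $l$ letters depend only on $b$, and they determine $z$ and $x'$.

All these elements thus lie in a union $\bigcup_zU_zz^*V_z$ with $\sum_z|U_z|\le k$ and $\sum_z|V_z|\le k$. Their number is at most $2k\,\pi(T)$. ∎

*Proof of Theorem 1, part (B).* Put
$$\omega=\sqrt M+\pi(\gamma),\qquad K=100\sqrt{m+1},\qquad h=\lceil K\lambda\omega\rceil.$$
For a set $S$ of labelled words, define the potential
$$\Phi(S)=\sum_{iyj\in S}\log_2\big(2N_S(j)\big).$$
Every term is at least one, so $\Phi(S)\ge|S|$.

A *round* applies Lemma 4 to $S$, giving $S'=S^\circ\cup S^+$, and then applies the mirror image of Lemma 4 to $S'$, giving $S''$. By Lemma 4(b), the maximal length does not increase.

**One round.** Assume that all lengths are at most $L$ and that
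$$N:=|S|\le\lambda M,\qquad\pi(S)\le\omega. \tag{7}$$
We claim that the round is defined and that
$$\nu(S)\le\nu(S'')+102h,\qquad \pi(S'')\le\pi(S)+\frac{6N}h,\qquad \Phi(S'')\le\Phi(S)-\frac N2. \tag{8}$$
By (7), $N/h^2\le1/(K^2\lambda)$. Lemma 4(c) then gives $|S'|\le2N\le h^2$, so both cuts are allowed. The first two inequalities in (8) follow from Lemma 4(a) and (d).

For the third, denote the new output labels by $p'$ and the right words they replace by $v_{p'}$. Let $T\subseteq S''$ consist of the words that descend from $S$ through both injections of Lemma 4(b). Then $T$ embeds in $S$ by
$$p\,y\,p'\mapsto u_p\,y\,v_{p'},$$
and $\pi(T)\le\pi(S)$. Lemma 4(c), applied to both cuts, gives
$$|S''\setminus T|\le\frac{10(m+1)N^2}{h^2}\le\frac N{1000\lambda}.$$
In particular $|S''|\le2\lambda M$. Adding one word to a subset of $S''$ therefore raises its potential by at most $\log_2(4\lambda M)+2\le5\lambda$. Hence
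$$\Phi(S'')\le\Phi(T)+N/200. \tag{9}$$

Say that $p'$ *lies over* $j$ if $v_{p'}$ ends in $j$. The numbers $N_T(p')$ with $p'$ over $j$ sum to at most $N_S(j)$. Call $p'$ *dominant* if $N_T(p')>N_S(j)/2$. At most one dominant label lies over each $j$. Let $T_0\subseteq T$ consist of the words whose output label is dominant.

Compare $\Phi(T)$ with $\Phi(S)$ term by term. No term increases. The term of a word of $S$ drops by at least one if the word has no descendant in $T$, or if its descendant lies outside $T_0$. Therefore
$$\Phi(T)\le\Phi(S)-N+|T_0|. \tag{10}$$

It remains to bound $|T_0|$. Let $pyp'\in T_0$. By Lemma 4(b), $py$ begins more than $h$ elements of $S'$, and $yv_{p'}$ ends more than $h$ elements of $S$.

Let $\mathcal A$ consist of the left words that begin more than $h$ elements of $S'$ and are maximal with this property in the prefix order. They begin disjoint subsets of $S'$, so $|\mathcal A|\le2N/h$.

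Likewise, at most $N/h$ right words $v$ are maximal in the suffix order subject to $N_S(v)>h$. Whenever such a word has the form $bv_{p'}$ with $p'$ dominant, put $bp'$ into $\mathcal B$. The last symbol of $v$ determines the dominant label, so $|\mathcal B|\le N/h$.

Lemma 5 now applies to $T_0$ with $k=2N/h$. Since $2+\log_{3/2}(L+1)\le2\lambda$, it gives
$$|T_0|\le2\lambda\Big(\frac{4N^2}{h^2}+\frac{4N\omega}h\Big)\le\frac{8N}{K^2}+\frac{8N}K\le\frac N{10}.$$
Together with (9) and (10), this proves (8).

**Iteration.** Start from $S_0=i\gamma j$, which satisfies (7) and $\Phi(S_0)\le\lambda M$. Put $S_{g+1}=S_g''$. If (7) holds for $S_0,\dots,S_{g-1}$, then (8) yields
$$|S_g|\le\Phi(S_g)\le\lambda M,\qquad \sum_{k<g}|S_k|\le2\lambda M,\qquad \pi(S_g)\le\pi(\gamma)+\frac{12\lambda M}h\le\omega.$$
So (7) holds throughout.

Moreover, $\Phi(S_g)\le|S_g|\log_2(2\lambda M)\le2\lambda|S_g|$. By (8),
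$$\Phi(S_{g+1})\le\Big(1-\frac1{4\lambda}\Big)\Phi(S_g).$$
After at most $1+4\lambda\ln(\lambda M)\le9\lambda^2$ rounds, the potential is below one and the set is empty. Since $\nu(\emptyset)=0$, (2) and (8) give $r(\gamma)\le918\,h\lambda^2$. This proves (B). ∎

## 5. Model reduction at nearly optimal order

The construction of Section 4 serves to bound the order. A much simpler procedure suffices to compute a reduced model.

Let $\theta=(\{F_q\},H,a)$ and $\zeta=(\{X_q\},G,b)$ be two parameter vectors of order $n$. Define the cascade $\bar\Sigma(\theta,\zeta)$ of order $2n$ by
$$\bar A_q=\begin{bmatrix}F_q&0\\X_q&F_q\end{bmatrix},\qquad \bar C=\begin{bmatrix}G&H\end{bmatrix},\qquad \bar x_0=\begin{bmatrix}a\\b\end{bmatrix}.$$

**Theorem 2.** *Let $\gamma\subset Q^*$ be finite and nonempty, and let $n=r_0(\gamma)$.*

*(A) For every $\theta$ outside a proper algebraic subset and every $c\in\mathbb R^\gamma$, the linear equation $\Psi_n'(\theta)\zeta=c$ is solvable. Each solution makes $\bar\Sigma(\theta,\zeta)$ a $\gamma$-partial realization of $c$. In particular, $r(\gamma)\le2r_0(\gamma)$.*

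*(B) For any $R,\kappa>0$, the vector $\theta$ in (A) can be chosen so that each resulting cascade is exponentially stable with rate $\kappa$, uniformly over measurable inputs with $|\mathbf u_i(t)|\le R$.*

For almost all data, the cascade thus has at most twice the order of the smallest partial realization, stable or not.

*Proof.* Multiplying out the block matrices gives
$$\bar C\bar A_w\bar x_0=GF_wa+HF_wb+\sum_{w=w'qw''}HF_{w''}X_qF_{w'}a.$$
This is the $w$-coordinate of $\Psi_n'(\theta)\zeta$. By the definition of $r_0$, some minor of $\Psi_n'$ of size $|\gamma|$ is a nonzero polynomial in $\theta$. This proves (A).

For (B), choose $\theta$ with this minor nonzero inside the nonempty open set
$$\|F_0+(\kappa+2)\,\mathrm{Id}\|+R\sum_{i=1}^m\|F_i\|<1.$$
Over any time interval of length $t$, the transition matrix of each diagonal block then has norm at most $e^{-(\kappa+1)t}$. By variation of constants, the off-diagonal block has norm at most $(\|X_0\|+R\sum_i\|X_i\|)\,te^{-(\kappa+1)t}$. ∎

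**Algorithm 1 (A $\gamma$-partial realization of order $2r_0(\gamma)$).**

*Inputs:* a finite set $\gamma$ and data $c\in\mathbb R^\gamma$.

1. For $n=1,2,\dots$, draw $\theta$ from a distribution with a density. Stop when $\Psi_n'(\theta)$ has rank $|\gamma|$.
2. Solve $\Psi_n'(\theta)\zeta=c$.
3. Return $\bar\Sigma(\theta,\zeta)$.

With probability one, step 1 stops at $n=r_0(\gamma)$. It does not depend on $c$. In exact arithmetic, the number of operations is polynomial in $M$, $L$ and $m$.

The results also apply to measured outputs. Fix a sampling period $\Delta>0$. For $w=q_1\cdots q_k$, let $\mathbf u^w$ be the input equal to $e_{q_l}\in\mathbb R^m$ on $[(l-1)\Delta,l\Delta)$, where $e_0=0$.

**Corollary 1 (Sampled input-output behavior).** *Let $\gamma$ be finite and nonempty. For every $(y_w)\in\mathbb R^\gamma$ there is a system (1) of order $2r_0(\gamma)$ whose response to $\mathbf u^w$ at time $|w|\Delta$ equals $y_w$ for all $w\in\gamma$. For almost all $(y_w)$, no system of order less than $r_0(\gamma)$ has this property.*

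*Proof.* The sampled responses are the values of $\Psi_n$ at the matrices $e^{\Delta A_0}$ and $e^{\Delta(A_0+A_i)}$, $1\le i\le m$. This gives the lower bound.

For the upper bound, apply Theorem 2(A) to $c=(y_w)$ with $\|F_q-\mathrm{Id}\|<1$. Then $\bar A_q-\mathrm{Id}$ has spectral radius less than one, so $\bar A_q$ has a real logarithm $\Lambda_q$. Take $A_0=\Lambda_0/\Delta$ and $A_i=(\Lambda_i-\Lambda_0)/\Delta$. ∎

**Remark 1 (Other frequencies and several outputs).** Moments at a single real frequency $\sigma$ are coefficients of the tuple $((\sigma\,\mathrm{Id}-A_0)^{-1},A_1,\dots,A_m)$. We may take $F_0$, and hence $\bar A_0$, invertible, so Theorem 2(A) applies to these moments too. For $p$ outputs, a parallel connection gives order at most $p\,r(\gamma)$.

## 6. Examples

Suppose that no set $uz^*v$ contains more than $k$ words of $\gamma$. Then $|\gamma\cap Uz^*V|\le\min\{M,k|U||V|\}\le\sqrt{kM|U||V|}$, and hence
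$$\pi(\gamma)\le\tfrac12\sqrt{kM}. \tag{11}$$

**Selections without long repetitions.** If no word of $\gamma$ contains a $k$-th power of a nonempty word, then (11) applies. For fixed $k$ and $m$, every such nice selection has order $O(\sqrt M\log^3M)$, whatever its shape or depth.

**A single switching sequence.** Let $\gamma$ be the set of the $M$ prefixes of one word $w$. If $w=0^{M-1}$, then $r(\gamma)\ge\pi(\gamma)=M/2$, as in linear partial realization.

If instead $w$ contains no $k$-th power, the logarithms disappear:
$$\sqrt{M/(m+3)}\le r(\gamma)\le51\big\lceil\sqrt{kM}\,\big\rceil.$$
To see this, apply Lemma 4 with $h=\lceil\sqrt{kM}\rceil$. A word $v$ that ends more than $h$ prefixes has two occurrences in $w$ at a distance $g\le M/h$. They span a factor of length $|v|+g$ and period $g$, so $|v|<kg\le h$. For fixed $u$, the words $v$ with $(u,v)\in\Gamma$ have distinct lengths, so there are at most $h$ of them. Hence $P$, $S^\circ$ and $S^+$ are empty.

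For example, the Thue–Morse word contains no cube. By Corollary 1, any $M$ consecutive output samples along this switching sequence can be reproduced exactly with $O(\sqrt M)$ states. Along a constant input, almost all sequences of $M$ samples require at least $M/2$ states.

**Intermediate growth.** Let $m=1$, $k=2^g$ and $t\ge g\ge1$. Let $\gamma$ be the prefix closure of
$$\{u0^iv\mid|u|=|v|=g,\ 0\le i<t\}.$$
Then $tk^2\le M\le4tk^2$. Taking $z=0$ gives $\pi(\gamma)\ge tk/2$. All lengths are below $3t$, so (11) gives $\pi(\gamma)\le\sqrt3\,tk$. Thus $r(\gamma)$ equals $tk$ up to a factor $O(\log^3M)$. Letting $t$ grow like a power of $k$ realizes every growth exponent of $r$ in $M$ between $1/2$ and $1$.

## 7. Conclusion

For a fixed number of inputs, the order needed to match arbitrary data on a finite nice selection is determined, up to a factor $O(\log^3M)$, by two parameter counts. One concerns the whole bilinear system and the other concerns the linear systems embedded in the selection. Twice the generic order is attained by a cascade that depends linearly on the data and can be made stable for inputs below a prescribed bound.

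We do not know whether the logarithmic factor can always be removed. The results concern exact matching. They do not control the conditioning of the linear equations or the size of the coefficients outside the selection, and bounds on these would be needed for uniform error estimates.

## References

[1] Z. Bai and D. Skoogh. A projection method for model reduction of bilinear dynamical systems. *Linear Algebra Appl.* 415 (2006), 406–425.

[2] M. Baştuğ, M. Petreczky, R. Wisniewski and J. Leth. Model reduction by moment matching for linear switched systems. arXiv:1403.1734.

[3] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.* 362 (2015).

[4] T. Breiten and T. Damm. Krylov subspace methods for model order reduction of bilinear control systems. *Systems Control Lett.* 59 (2010).

[5] E. Chattopadhyay, N. Ringach and N. Spooner. Product expansion of random codes via analytic techniques. arXiv:2610.02512.

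[6] Ph. Ellia and Ch. Peskine. Groupes de points de $\mathbf P^2$: caractère et position uniforme. In *Algebraic Geometry (L'Aquila, 1988)*, Lecture Notes in Math. 1417, Springer, 1990.

[7] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16 (1965), 109–114.

[8] G. Flagg and S. Gugercin. Multipoint Volterra series interpolation and $\mathcal H_2$ optimal model reduction of bilinear systems. arXiv:1312.2627.

[9] M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.* 53 (1974).

[10] R. H. Fox. Free differential calculus I. *Ann. of Math.* 57 (1953).

[11] A. Isidori. Direct construction of minimal bilinear realizations from nonlinear input-output maps. *IEEE Trans. Automat. Control* 18 (1973).

[12] S. Kiefer, I. Marušić and J. Worrell. Minimisation of multiplicity tree automata. *Log. Methods Comput. Sci.* 13 (2017).

[13] I. Klep and Š. Špenko. Sweeping words and the length of a generic vector subspace of $M_n(\mathbb F)$. arXiv:1506.03460.

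[14] M. Petreczky and J. H. van Schuppen. Partial-realization theory and algorithms for linear switched systems: a formal power series approach. arXiv:1010.5160.

[15] M. Petreczky, R. Wisniewski and J. Leth. Moment matching for bilinear systems with nice selections. arXiv:1605.04414.

[16] A. J. Tether. Construction of minimal linear state-variable models from finite input-output data. *IEEE Trans. Automat. Control* 15 (1970).
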